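# Arbitrarily Thin Tubes for Gaussian Process Dynamics under Memoryless Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a system is modelled as one sample of a Gaussian process (GP), a memoryless policy can be verified by computing tubes that contain the trajectory with high probability. Tubes propagated step by step cannot become thinner than the one-step uncertainty of the GP. We ask whether the true trajectories obey the same floor. One might expect so, since the policy has no integrator and cannot learn the sample. For differentiable GPs we show that they do not. Under reachability conditions, a deterministic Lipschitz state feedback, chosen before the sample is drawn, eventually confines the state to an arbitrarily small target. For rough GPs no memoryless policy can do this. For fully actuated Matérn posteriors in dimension $n$, the best probability of eventual confinement within radius $r$ is $1$ if $\nu>1$, and $\exp(-\Theta(r^{-n(1-\nu)/\nu}))$ if $\nu<1$. For $\nu>1$, and for the squared exponential kernel, a single randomised memoryless policy makes the true tubes shrink to a point.

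## I. Introduction

A GP model of a dynamical system describes what is still unknown after training. This uncertainty differs from noise, because one unknown function acts at every time step. A guarantee for a controller must therefore concern the iterates of a single random function.

Polymenakos et al. [1] give such guarantees for memoryless deterministic policies. They propagate a region through time by bounding the supremum of the GP over it, and they interpret shrinking regions as a probabilistic form of stability. The shrinking has to stop, however. Each region must absorb one step of GP uncertainty, whichever policy is used.

Is this floor a property of the method or of the closed loop? There is good reason to suspect the closed loop. Near a setpoint the model error acts as an unknown constant disturbance, and the standard remedies, integral action and adaptation, both use memory. We show below that the stable equilibria of any memoryless policy do obey the floor, up to a factor $2^n$ in volume.

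Orbits of period two escape it. A Lipschitz policy can create very many of them in a small set, and can attach an independent guess about the dynamics to each. A correct guess turns the orbit into a trap, which the trajectory eventually finds. Our contributions are as follows.

- For differentiable GPs we prove that there is no floor (Theorem 1). The dynamics may be nonlinear in the input and need not be fully actuated.
- For rough GPs we bound the probability of confinement uniformly over all memoryless policies (Theorem 2).
- For fully actuated Matérn posteriors we locate the transition at $\nu=1$ and find the exact exponent below it (Corollary 1). The same threshold decides whether the true tubes can shrink to a point (Corollary 2).

## II. Related Work

Moment matching [2] approximates multi-step GP predictions, and [1] replaces the approximation with bounds. The difference between iterating one sample and drawing a fresh one at each step is studied in [3], [4]. Prajapat et al. [5] avoid step-by-step propagation by sampling whole functions, and obtain reachable sets and closed-loop guarantees. Their controller discards samples contradicted by the observed trajectory, so it has memory. We have not found the best achievable accuracy of memoryless policies considered in this literature.

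The internal model principle [6] makes integral action necessary for robust rejection of constant disturbances in linear systems. For nonlinear discrete-time plants, regulation under uncertainty is obtained with integrators [7], adaptive controllers [8] or nearest-neighbour estimates built from the past [9]. Theorem 1 attains any prescribed accuracy with no controller state. It does not contradict [6], since it concerns nonlinear feedback, approximate regulation and most plants rather than all.

Several of our ingredients are borrowed. Waiting for an irregular trajectory to approach a periodic orbit, and then stabilising it locally, is the idea of Ott, Grebogi and Yorke [10]. Fagnani and Zampieri [11] use chaotic memoryless feedback to reach a small target for a known plant. Searching through a dense set of controllers goes back at least to Mårtensson [12], whose search uses a dynamic variable. The function in Lemma 1 is a stopped sum of Takagi type, and serving different unknown slopes at different scales was suggested by Sawyer's construction [13]. The new step is to use many period-two orbits to exceed the volume bound that holds for equilibria.

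For rough fields we adapt the local time estimates of Berman [14] and Xiao [15], and Talagrand's chaining argument for small ball probabilities (see [16]).

## III. Tubes under Memoryless Policies

We consider the system

$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$

where $f$ is a GP with continuous sample paths, drawn once. The initial state is independent of $f$ and has a nondegenerate Gaussian law. We assume throughout:

**(N)** For pairwise distinct states $y_1,\dots,y_p$ and arbitrary inputs $u_1,\dots,u_p$, the vector $(f(y_i,u_i))_{i\le p}$ has nonsingular covariance.

A *policy* is a Borel map $\pi$, applied as $u_t=\pi(x_t)$. Its closed loop is $F(x)=f(x,\pi(x))$. A *randomised policy* applies $u_t=\pi(x_t,\omega_t)$, with fresh independent $\omega_t$ uniform on $[0,1]$. Policies may depend on the law of $f$ but not on the sample.

We write $I_r=[-r,r]^n$, and $D(y,\rho)$ for the Euclidean ball with centre $y$ and radius $\rho$. Positive constants $c,C$ may change from line to line.

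### A. The floor for certificates and equilibria

**Proposition 1.** *Suppose that $\operatorname{Cov}f(x,u)\succeq\sigma^2\mathrm{Id}$ for all $(x,u)$. Let $S$ be compact and put $\beta=\operatorname{vol}(S)/(2\pi\sigma^2)^{n/2}$. For every policy:*

*(a) $P(F(E)\subset S)\le\beta$ for every fixed nonempty compact set $E$.*

*(b) With probability at least $1-2^n\beta$, the interior of $S$ contains no fixed point at which $F$ has a derivative of spectral radius at most one.*

The recursive bound in [1, Theorem 1] is at least the probability that one region is not mapped into the next. By (a), any region that it certifies at level $1-\epsilon$ after the initial time has volume at least $(1-\epsilon)(2\pi\sigma^2)^{n/2}$. By (b), settling at a stable equilibrium cannot do much better.

### B. Differentiable dynamics

Fix a compact safe set $X$, a compact target $S\subset X$, and a compact box $U$ of inputs with nonempty interior. Call a $C^1$ map $f$ *regulable* if the following hold.

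- **(R1)** $f(X\times U)\subset X$.
- **(R2)** There is $(x^*,u^*)\in\operatorname{int}S\times\operatorname{int}U$ with $f(x^*,u^*)=x^*$, at which the pair $(A,B)=(\partial_xf,\partial_uf)$ is controllable.
- **(R3)** Every point of some neighbourhood of $x^*$ can be reached from every point of $X\setminus\operatorname{int}S$ by a finite sequence of inputs in $U$, with any intermediate states lying outside $S$.

The equilibrium and the input sequences depend on $f$, so they are unknown to the policy.

**Theorem 1.** *Suppose that $f$ has $C^1$ sample paths. Let $\mathcal G$ be an event, determined by $(f,x_0)$, on which $x_0\in X$ and $f$ is regulable. For every $\epsilon>0$ there are a Lipschitz policy $\pi:\mathbb R^n\to U$ and a time $T$ such that*

$$P\big(x_t\in X\ \text{for all }t\ge0,\ \ x_t\in S\ \text{for all }t\ge T\big)\ \ge\ P(\mathcal G)-\epsilon .$$

There is no condition relating the size of $S$ to the variance of the GP.

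### C. Rough dynamics

Roughness is expressed by strong local nondeterminism in the state variable.

**(L)** There are $\kappa>0$ and $\nu\in(0,1)$ such that, for all $p\ge0$ and all states and inputs,

$$\operatorname{Cov}\big(f(y,u)\mid f(y_i,u_i),\,i\le p\big)\succeq\kappa^2\min\{1,|y-y_1|,\dots,|y-y_p|\}^{2\nu}\,\mathrm{Id}.$$

**Theorem 2.** *Assume (L). There are $c,r_0>0$, depending only on $n,\nu,\kappa$, such that every policy, randomised or not, satisfies the following.*

*(a) For $0<r\le r_0$,*

$$P(x_t\in I_r\ \text{for all large }t)\le\exp\big(-c\,r^{-n(1-\nu)/\nu}\big).$$

*(b) For every sequence $r_t\to0$, almost surely either the trajectory is unbounded or the set $\{t:x_t\in I_{r_t}\}$ has density zero.*

## IV. Case Study: Fully Actuated Posteriors

Suppose that the input enters additively and that the coordinates of the unknown drift are independent GP posteriors. Each comes from a squared exponential or Matérn-$\nu$ prior and finitely many observations with nondegenerate Gaussian noise. After the posterior mean is absorbed into the input, the system is

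$$x_{t+1}=g(x_t)+u_t, \tag{2}$$

with $g$ centred. Its variance is bounded below, so Proposition 1 applies. Define

$$p^*(r)=\sup_\pi P(x_t\in I_r\ \text{for all large }t),\qquad \mathcal G_R=\Big\{x_0\in I_{2R},\ \sup_{I_{2R}}|g|_\infty<R\Big\},$$

where the supremum over $\pi$ runs over deterministic policies. The event $\mathcal G_R$ is a supremum event of the kind estimated in [1].

**Corollary 1.** *For system (2) and every training set:*

*(a) For the squared exponential kernel, and for $\nu>1$, we have $p^*(r)=1$ for every $r>0$. More precisely, Theorem 1 applies with $U=I_R$, $X=I_{2R}$, $\mathcal G=\mathcal G_R$ and $S=I_r$, for every $r\le2R$.*

*(b) For $\nu<1$ and all small $r$,*

$$\exp\big(-C\,r^{-n(1-\nu)/\nu}\big)\le p^*(r)\le\exp\big(-c\,r^{-n(1-\nu)/\nu}\big).$$

The lower bound in (b) comes from cancelling the mean and requiring that $I_r$ be mapped into itself. For rough kernels, the simplest policy and a single supremum event are thus optimal up to the constant in the exponent. For differentiable kernels such an event has probability $O(r^n)$ under every policy, while the true optimum is one.

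The guarantee in [1] is stated separately for each time. In that sense one policy can achieve all accuracies.

**Corollary 2.** *Under the assumptions of Corollary 1(a), suppose that $P(\mathcal G_R)>1-\epsilon$. There are a randomised policy with values in $I_R$ and radii $r_t\to0$ such that*

$$P\big(x_t\in I_{r_t},\ \text{and }x_s\in I_{2R}\text{ for all }s\big)>1-\epsilon\qquad\text{for every }t .$$

*For $\nu<1$ and $\epsilon<1$, no randomised policy has this property.*

The obstruction for $\nu<1$ is caused by the lack of memory. A controller with memory can apply $u_t=-g(x_s)=u_s-x_{s+1}$, where $x_s$ is the earlier state nearest to $x_t$, in the spirit of [9]. On $\mathcal G_R$ the trajectory is then bounded, so $|x_t-x_s|\to0$. Uniform continuity of $g$ gives $x_t\to0$, whatever the kernel.

## V. Conclusions and Future Work

For differentiable GPs, the one-step uncertainty limits step-by-step certificates and stable equilibria, but it does not limit memoryless feedback. For rough GPs, tight confinement is very unlikely under every memoryless policy.

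The positive results are existence theorems for the noise-free system (1). The policies have extremely fine structure, and we give no bound on their settling time. We also leave open the case $\nu=1$, and whether Corollary 2 holds with a deterministic policy or with almost sure convergence on $\mathcal G_R$.

## VI. Proofs

### A. Proof of Proposition 1

For each $x$, the density of $F(x)$ is at most $(2\pi\sigma^2)^{-n/2}$. Applying this at one point of $E$ gives (a).

For (b), put $Y_\eta=\operatorname{vol}\{x\in S:|F(x)-x|\le\eta\}/\operatorname{vol}D(0,\eta)$. The density bound gives $\mathbb EY_\eta\le\beta$. Suppose that $y$ is a fixed point as in (b), with derivative $M$. If $|(\mathrm{Id}-M)h|<1$, then $y+\eta h$ belongs to the set above for all small $\eta$. Hence

$$\liminf_{\eta\to0}Y_\eta\ge|\det(\mathrm{Id}-M)|^{-1}\ge2^{-n}.$$

Fatou's lemma and Markov's inequality finish the proof. ∎

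### B. Proof of Theorem 1

We first construct a function whose slope, viewed at decreasing scales, crosses every level in an interval many times.

**Lemma 1.** *Let $J\ge1$ be an integer and $q=8000J^2$. For all large even $N$ there are a $1$-Lipschitz function $w:\mathbb R\to[-1,1]$ and a $2/N$-periodic Borel set $\Gamma$ of density at least $1/50$ with the following property.*

*For every $\tau\in\Gamma$ and $s\in[-\frac14,\frac14]$ there are scales $1/N\ge h_0>\dots>h_{2J}>0$ and slopes $\alpha_0,\dots,\alpha_{2J}\in[-1,1]$ such that the numbers $\alpha_i-s$ alternate in sign, $|\alpha_i-s|\ge1/(6q)$, and*

$$|w(\tau+y)-w(\tau)-\alpha_iy|\le4N^{-1/2}h_i\qquad\text{for }|y|\le h_i. \tag{3}$$

*Proof.* Put $Z_j(\tau)=\sum_{l=1}^j(-1)^{\lfloor N^l\tau\rfloor}$. Since $N$ is even, this is a simple random walk when $\tau$ is uniform on $[0,2/N)$. With probability $\frac35\cdot\frac15\cdot\frac15=0.024$, it visits $2q$, then $-2q$, then $2q$ again, before reaching $\pm3q$. Choose $L$, depending only on $q$, so that the unstopped walk completes these three visits by time $L$ with probability at least $0.999$.

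Fix an integer $a\in[-q,q-2]$. In the passage from $2q$ to $-2q$, each downcrossing of $[a,a+2]$ is the last with conditional probability $2/(a+2+2q)\le2/q$. So there are at most $J$ downcrossings with probability at most $2J/q$. The same bound holds, independently, for upcrossings in the return passage. The probability that both counts are at most $J$ for some $a$ is at most $2q(2J/q)^2=0.001$.

For large $N$, outside a set of probability $2LN^{-1/2}\le0.001$, we also have $\operatorname{dist}(\tau,N^{-j}\mathbb Z)\ge N^{-j-1/2}$ for $1\le j\le L$. Let $\Gamma$ be the periodic set on which all these favourable events occur. Its density is at least $0.021$.

Let $\bar Z$ be the walk stopped at $\pm3q$, and define

$$w_j(\tau)=\frac1{3q}\int_0^\tau\bar Z_j(y)\,dy,\qquad w=w_L .$$

Then $w$ is $1$-Lipschitz. The difference $\bar Z_j-\bar Z_{j-1}$ has integral zero on each interval $[2lN^{-j},(2l+2)N^{-j})$. Thus $|w_j-w_{j-1}|\le N^{-j}$, which gives $|w-w_j|\le2N^{-j-1}$ and $|w|\le1$.

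For $\tau\in\Gamma$, the function $w_j$ is affine within distance $N^{-j-1/2}$ of $\tau$. Hence (3) holds at that scale with slope $\bar Z_j(\tau)/(3q)$. Given $s$, choose $a$ with $a+\frac12\le3qs\le a+\frac32$, and take $2J+1$ times at which the walk alternates between $a$ and $a+2$. ∎

Fix this $w$. For $\theta=(v,K,b,\psi)\in\mathbb R^m\times\mathbb R^{m\times n}\times\mathbb R^m\times\mathbb R^n$, define

$$\pi_\theta(x)=v+Kx+b\,w(\psi^\top x),\qquad F_\theta(x)=f(x,\pi_\theta(x)).$$

**Lemma 2.** *Let $f$ be a fixed $C^1$ map satisfying (R2), and let $V_0\ni x^*$ and $U_0\ni u^*$ be open. There are $c,C>0$ such that, for every $J$ and all large even $N$, some Borel set $\Theta\subset\{|\theta|\le C\}$ of volume at least $c$ has the following property. For each $\theta\in\Theta$, the map $F_\theta$ has $J$ distinct orbits of period at most two, all of whose points $y$ satisfy $y\in V_0$ and $\pi_\theta(y)\in U_0$.*

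It is essential that $c$ and $C$ do not depend on $J$ or $N$.

*Proof. Step 1: a reference parameter.* By pole placement, choose $K_*$ so that $M=A+BK_*$ has characteristic polynomial $(\lambda+1)\lambda^{n-1}$. Choose $\psi_*\ne0$ with $\psi_*^\top M=-\psi_*^\top$. Controllability gives $B^\top\psi_*\neq0$. Put

$$b_*=\frac{B^\top\psi_*}{2|B^\top\psi_*|^2},\qquad a_*=u^*-K_*x^* .$$

Since $\mathrm{Id}-M$ is invertible, the equation $\xi=f(\xi,a+K\xi)$ has a $C^1$ solution $\xi(a,K)$ near $(a_*,K_*)$, with $\xi(a_*,K_*)=x^*$. For $\eta=(a,K,b,\psi)$ put

$$\tau(\eta)=\psi^\top\xi(a,K),\qquad M_\eta(s)=\partial_xf+\partial_uf\,(K+s\,b\psi^\top),$$

with the derivatives evaluated at $(\xi,a+K\xi)$.

At $\eta_*=(a_*,K_*,b_*,\psi_*)$ we have $\partial_a\tau=\psi_*^\top(\mathrm{Id}-M)^{-1}B=\frac12\psi_*^\top B$. In particular $|b_*|\,|\partial_a\tau|=\frac14$. The matrix $M_{\eta_*}(s)$ agrees with $M$ on the invariant subspace $\ker\psi_*^\top$, and $\psi_*^\top M_{\eta_*}(s)=(-1+s/2)\psi_*^\top$. Its eigenvalues are therefore $-1+s/2,0,\dots,0$, so

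$$\det(\mathrm{Id}+M_{\eta_*}(s))=s/2,\qquad\det(\mathrm{Id}-M_{\eta_*}(s))=2-s/2 .$$

For every $\eta$ both determinants are affine in $s$, because $s$ multiplies a matrix of rank at most one. We can thus fix a small compact box $\mathcal B$ around $\eta_*$ on which:

1. $\xi\in V_0$ and $a+K\xi\in U_0$.
2. $|b|\,|\partial_a\tau|\le\frac12$, and one fixed coordinate of $\partial_a\tau$ is bounded away from zero.
3. $\det(\mathrm{Id}-M_\eta(s)^2)=\gamma_\eta(s)(s-s_\eta)$, where $|s_\eta|\le\frac14$ and $\gamma_\eta\ge\frac12$ on $[-1,1]$.

*Step 2: the set $\Theta$.* Consider segments across $\mathcal B$ in the coordinate direction from item 2. The function $\tau$ maps each of them, with uniform bi-Lipschitz constants, onto an interval of length bounded below. For large $N$, the set $\Gamma$ fills at least $1/100$ of every such interval. So $\{\eta\in\mathcal B:\tau(\eta)\in\Gamma\}$ has volume bounded below independently of $J$ and $N$. Let $\Theta$ be its image under

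$$\eta\mapsto\theta=\big(a-b\,w(\tau(\eta)),\,K,\,b,\,\psi\big).$$

For fixed $(K,b,\psi)$ this map is the identity plus a $\frac12$-Lipschitz map. It is therefore injective and reduces volume by a factor of at most $2^m$. Its image is uniformly bounded because $|w|\le1$.

*Step 3: counting orbits.* For $\theta\in\Theta$ we have $\pi_\theta(\xi)=a+K\xi$, so $F_\theta(\xi)=\xi$. Apply Lemma 1 with $\tau(\eta)$ and $s_\eta$. The maps $F_\theta$ are uniformly Lipschitz near $\xi$, and $Df$ is uniformly continuous on compact sets. Using (3) twice, we obtain, for a constant $C_0$ depending only on $f$ and $\mathcal B$,

$$F_\theta^2(\xi+y)=\xi+M_\eta(\alpha_i)^2y+o(h_i)\qquad\text{for }|y|\le h_i/C_0 .$$

Here $o(h_i)/h_i\to0$ as $N\to\infty$, uniformly in $\eta$ and $i$.

By item 3, the least singular value of $\mathrm{Id}-M_\eta(\alpha_i)^2$ is at least $c/q$, and $q$ does not depend on $N$. For large $N$, the Brouwer degree of $x\mapsto x-F_\theta^2(x)$ on $D(\xi,h_i/C_0)$ is thus defined and equal to the sign of $\alpha_i-s_\eta$.

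These signs alternate. Each of the $2J$ shells between consecutive balls therefore contains a fixed point of $F_\theta^2$, which gives at least $J$ distinct orbits. Their points and inputs are within $O(1/N)$ of $\xi$ and $a+K\xi$. By item 1 they lie in $V_0$ and $U_0$ for large $N$. ∎

We next turn one of these orbits into a *trap*, meaning a nonempty open set $W$ with $F(W)\subset W$. Given an integer $k$, a large even $N$ and $\delta>0$, take $J=k^3$ and draw the following independently:

- standard Gaussian pairs $(\theta_i,K_i')$ for $1\le i\le k$, where $K_i'\in\mathbb R^{m\times n}$;
- a Poisson process of intensity $\delta^{-n}$ on $S$, whose points $z$ carry independent uniform labels $i(z)\in\{1,\dots,k\}$.

Let $\chi$ be a Lipschitz function equal to $1$ on $D(0,2)$ and to $0$ outside $D(0,3)$. With $\Pi_U$ the projection onto $U$, define

$$\bar\pi(x)=\Pi_U\Big(\sum_z\chi\Big(\frac{x-z}\delta\Big)\big[\pi_{\theta_{i(z)}}(z)+K'_{i(z)}(x-z)\big]\Big).$$

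Each realisation of $\bar\pi$ is a Lipschitz policy, and the construction does not involve $f$.

**Lemma 3.** *Let $f$ be a fixed $C^1$ map satisfying (R2), and let $V\subset S$ be a neighbourhood of $x^*$. Then*

$$\lim_{k\to\infty}\ \liminf_{N\to\infty}\ \liminf_{\delta\to0}\ P\big(\text{the closed loop of }\bar\pi\text{ has a trap in }V\big)=1 .$$

*Proof.* Choose $K_*'$ with $A+BK_*'$ nilpotent, and a norm $\|\cdot\|\ge|\cdot|$ in which this matrix has operator norm at most $\frac14$. Choose bounded open neighbourhoods $V_0\subset V$, $U_0\subset U$ and $\mathcal K$ of $x^*$, $u^*$ and $K_*'$ on which $\|\partial_xf+\partial_uf\,K'\|\le\frac12$.

Take $\Theta$ from Lemma 2. For large $N$, with probability at least $1-(1-c)^k$, some pair $(\theta_i,K_i')$ lies in $\Theta\times\mathcal K$. Condition on the pairs and fix such an $i$. For small $\delta$, the balls $D(y,4\delta)$ around the points $y$ of the $J$ orbits are disjoint and contained in $V_0$.

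Let $\varrho\in(0,1)$ be a constant chosen below. Say that $y$ is *served* if $D(y,4\delta)$ contains exactly one Poisson point $z$, and this point has label $i$ and satisfies $|z-y|\le\varrho\delta$. These events are independent, and each has probability $c\varrho^n/k$.

Suppose that $y$ is served and $\delta$ is small. On $W_y=\{x:\|x-y\|<\delta\}$ we then have

$$\bar\pi(x)=\pi_{\theta_i}(z)+K_i'(x-z)\in U_0 .$$

So the closed loop $F$ is $\frac12$-Lipschitz on $W_y$ in the norm $\|\cdot\|$. With $y'=F_{\theta_i}(y)$, we also have $\|F(y)-y'\|\le C\varrho\delta$. The constant $C$ does not depend on $k,N,\delta$, because $w$ is $1$-Lipschitz and $\theta_i,K_i'$ are bounded. Choosing $\varrho\le1/(2C)$ gives $F(W_y)\subset W_{y'}$.

If $y$ and $y'$ are both served, then $W_y\cup W_{y'}$ is a trap. The probability that this fails for all $J=k^3$ orbits is at most $(1-c/k^2)^{k^3}$, which tends to zero. ∎

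*Proof of Theorem 1. Step 1: finding the trap.* Consider the randomised policy that applies $\bar\pi$ on $S$ and a fresh uniform input from $U$ elsewhere. Fix a regulable $f$ and $x_0\in X$. By (R1) the state stays in $X$.

Suppose that $\bar\pi$ has a trap $W\subset S$ inside the neighbourhood in (R3). An input sequence that leads to $W$ while avoiding $S$ at intermediate times keeps these properties under small changes of the inputs and the starting point. Since $X\setminus\operatorname{int}S$ is compact, there are $T_0$ and $c>0$ such that, from every point of $X\setminus S$, the state enters $W$ within $T_0$ steps with probability at least $c$. It never leaves $W$ afterwards. So it almost surely visits $X\setminus S$ only finitely often.

Now integrate Lemma 3 over $(f,x_0)\in\mathcal G$ using Fatou's lemma, and choose a realisation of $\bar\pi$ that does at least as well as the average. Let $E_T$ be the event in the theorem. These events increase with $T$, so for some $T$ the resulting randomised policy satisfies

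$$P(E_T)>P(\mathcal G)-\epsilon. \tag{4}$$

*Step 2: removing the randomisation.* Under this policy, the states are almost surely distinct and each has a density. Indeed, if $x_0,\dots,x_t$ are distinct, then by (N) the law of $x_{t+1}$, given the states and inputs up to time $t$, is a nondegenerate Gaussian.

Take a grid of side $\ell<1$, and keep the closed cubes $Q$ that meet $X$ but not $S$. The *core* of $Q$ is the concentric cube of side $(1-\ell)\ell$. Let $\chi_Q$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on the core and to $0$ outside $Q$. For independent uniform $u_Q\in U$, put

$$\pi=\bar\pi+\sum_Q\chi_Q\,(u_Q-\bar\pi).$$

Each realisation is Lipschitz, takes values in $U$ and equals $\bar\pi$ on $S$.

Couple its trajectory to the randomised one by revealing $u_Q$ at the first visit to $Q$. On $E_T$ the two trajectories agree forever, unless one of the following happens to the randomised trajectory before time $T$:

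- two states fall in the same cube;
- a state in $X\setminus S$ misses all the cores.

As $\ell\to0$, the first probability vanishes because the states are distinct. The second vanishes because the states have densities and the part of $X\setminus S$ outside the cores has volume tending to zero. So (4) holds for $\pi$ on average when $\ell$ is small, and hence for some realisation of $(u_Q)$. ∎

### C. Proof of Theorem 2

Fix a randomised policy and $R\ge1$, and write $F(x,\omega)=f(x,\pi(x,\omega))$. For $r\le R$ define

$$\lambda_r(E)=\int_{I_r}\int_0^1\mathbf 1\{F(x,\omega)\in E\}\,d\omega\,dx .$$

Let $\Lambda_r\in[0,\infty]$ be the least constant such that $\lambda_r\le\Lambda_r\operatorname{vol}$ on Borel subsets of $I_R$.

**Lemma 4.** *There are $C,\gamma,p_0>0$, depending only on $n,\nu,\kappa,R$, such that for every $r\le R$ and every even $p\ge p_0$,*

$$P\Big(\Lambda_r>C\big(p^\nu r^{n(1-\nu)}+2^{-\gamma p/2}\big)\Big)\le2^{1-p}.$$

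*Proof.* For $y_1,\dots,y_p\in I_r$, let $d_i$ be the distance from $y_i$ to $\{y_j:j<i\}$, capped at $1$. Define $d_i'$ in the same way with $j>i$. For $0<a<n$,

$$\int_{I_r^p}\prod_id_i^{-a}\,dy\le\big(Cp^{a/n}r^{n-a}\big)^p. \tag{5}$$

To see this, integrate in the order $y_p,\dots,y_1$, and split each integral at distance $rp^{-1/n}$ from the earlier points. By symmetry, (5) also holds with $d_i'$.

Let $\Sigma$ be the covariance of $(F(y_i,\omega_i))_{i\le p}$. Successive conditioning and (L) give $(\det\Sigma)^{-1/2}\le C^p\prod_i d_i^{-n\nu}$. For a cube $Q$ put $Y(Q)=\lambda_r(Q)/\operatorname{vol}Q$. Bounding the joint Gaussian density by its maximum and using (5), we get

$$\|Y(Q)\|_{L^p}\le C_1p^\nu r^{n(1-\nu)}. \tag{6}$$

Choose $\gamma\in(0,1]$ with $a:=(n+2\gamma)\nu<n$. Let $Q$ be a closed dyadic subcube of $I_R$ of level $j$, with parent $Q'$. Put $\phi=\mathbf 1_Q/\operatorname{vol}Q-\mathbf 1_{Q'}/\operatorname{vol}Q'$. Then

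$$|\hat\phi(\zeta)|\le\min\{2,C2^{-j}|\zeta|\}\le C(2^{-j}|\zeta|)^\gamma .$$

With $(\zeta_1,\dots,\zeta_p)\sim\mathcal N(0,\Sigma^{-1})$, Parseval's identity gives

$$\Big|\mathbb E\prod_i\phi(F(y_i,\omega_i))\Big|\le(\det\Sigma)^{-1/2}\ \mathbb E\prod_i|\hat\phi(\zeta_i)| .$$

The covariance of $\zeta_i$ is the inverse of the conditional covariance of $F(y_i,\omega_i)$ given all the other values. By (L) and $\min\{d_i,d_i'\}\ge d_id_i'$, it is at most $\kappa^{-2}(d_id_i')^{-2\nu}\mathrm{Id}$. Hölder's inequality now bounds the right side by

$$\big(C2^{-\gamma j}p^{\gamma/2}\big)^p\prod_id_i^{-(n+\gamma)\nu}\prod_i(d_i')^{-\gamma\nu}.$$

Integrate over the $y_i$ and $\omega_i$. Hölder's inequality with exponents $\frac{n+2\gamma}{n+\gamma}$ and $\frac{n+2\gamma}{\gamma}$, followed by (5), gives for even $p$

$$\|Y(Q)-Y(Q')\|_{L^p}\le Cp^2\,2^{-\gamma j}. \tag{7}$$

By (6) and Markov's inequality, all $2^{np}$ cubes of level $p$ satisfy $Y(Q)\le2^{n+1}C_1p^\nu r^{n(1-\nu)}$, except with probability $2^{-p}$. By (7), the probability that some increment at a given level $j>p$ exceeds $2^{-\gamma j/2}$ is at most

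$$2^{nj}\big(Cp^22^{-\gamma j/2}\big)^p\le2^{-j},$$

provided $p_0$ is large. Summing the increments bounds $Y(Q)$ for all dyadic cubes of level at least $p$. By outer regularity, the bound extends to Borel sets. ∎

*Proof of Theorem 2.* Letting $p\to\infty$ in Lemma 4 shows that $\Lambda_R<\infty$ almost surely, for every integer $R$. So, conditionally on $f$, one step preserves absolute continuity and every $x_t$ has a density. Lemma 4 and monotonicity also give $\Lambda_r\to0$ almost surely as $r\to0$.

Fix $f$, and start the system from Lebesgue measure on $I_R$. By induction on the density bound, for any $\rho_0,\dots,\rho_T\le R$ the paths satisfying $x_t\in I_{\rho_t}$ for all $t\le T$ have measure at most

$$\operatorname{vol}(I_R)\prod_{t<T}\Lambda_{\rho_t}. \tag{8}$$

For (a), take $R=1$ and let $p$ be the largest even integer with $Cp^\nu r^{n(1-\nu)}\le\frac14$. For small $r$ we have $p\ge cr^{-n(1-\nu)/\nu}$, and $\Lambda_r\le\frac12$ except with probability $2^{1-p}$. When $\Lambda_r\le\frac12$, (8) shows that the state almost surely leaves $I_r$ from almost every starting point. Since every $x_t$ has a density given $f$, eventual confinement then has conditional probability zero.

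For (b), fix an integer $R$ and a rational $\alpha\in(0,1)$. Given $f$, choose $r$ so small that $2\Lambda_r^\alpha\max\{1,\Lambda_R\}\le\frac12$. Consider the paths that stay in $I_R$ up to time $T$ and visit $I_r$ at least $\alpha T$ times before $T$. Summing (8) over the at most $2^T$ patterns of visits, their measure is at most $2^{-T}\operatorname{vol}(I_R)$.

By the Borel–Cantelli lemma, almost every path that stays in $I_R$ visits $I_r$ with upper density at most $\alpha$. The same holds when the start is $x_0$, whose law is absolutely continuous. Since $r_t\le r$ for large $t$, and $R$ and $\alpha$ were arbitrary, (b) follows. ∎

### D. Proofs of the corollaries

We first check the assumptions for (2). Consider one coordinate, with prior reproducing kernel Hilbert space $\mathcal H$, training inputs $z_j$ and observation noise variance $\varsigma^2$. If $h\in\mathcal H$ equals $1$ at $y$ and $0$ at $y_1,\dots,y_p$, then

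$$\operatorname{Var}\big(g(y)\mid g(y_1),\dots,g(y_p)\big)\ge\Big(\|h\|_{\mathcal H}^2+\varsigma^{-2}\sum_jh(z_j)^2\Big)^{-1}. \tag{9}$$

Indeed, the error variance of a linear predictor is $\|e\|_{\mathcal H}^2+\varsigma^2\sum_j\beta_j^2$, where $e$ represents its error functional and the $\beta_j$ are its weights on the observations. Since $\langle e,h\rangle+\sum_j\beta_jh(z_j)=1$, the Cauchy–Schwarz inequality gives (9).

Strict positive definiteness of the prior and (9) yield (N). Taking $h$ to be a normalised kernel translate yields a uniform lower bound on the variance. For the Matérn kernel, $\mathcal H$ is the Sobolev space $H^{\nu+n/2}$ with an equivalent norm. A smooth bump of radius $\rho\le1$ has $\|h\|_{\mathcal H}^2\le C\rho^{-2\nu}$, which proves (L) for $\nu<1$.

We also use two standard facts. Sample paths are $C^1$ for $\nu>1$ and for the squared exponential kernel. For $\nu<1$ we have $\mathbb E|g(x)-g(y)|^2\le C|x-y|^{2\nu}$.

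*Proof of Corollary 1.* (a) On $\mathcal G_R$, condition (R1) is immediate. Condition (R2) holds with $x^*=0$, $u^*=-g(0)$ and $B=\mathrm{Id}$. Put $\rho=R-\sup_{I_{2R}}|g|_\infty>0$. Every point of $I_\rho$ is reachable from every point of $I_{2R}$ in one step, which gives (R3).

It remains to show that $P(\mathcal G_R)\to1$ as $R\to\infty$. The field $g$ has the law of a stationary prior sample minus a finite random combination of kernel translates, and the latter is bounded. The Gaussian tail bound for the supremum, applied on $O(R^n)$ unit cubes, proves the claim.

(b) The upper bound is Theorem 2(a). For the lower bound take $\pi=0$. Since $P(x_0\in I_r)\ge cr^n$, it suffices to bound $P(\sup_{I_r}|Z|\le r)$ from below for each coordinate $Z$ of $g$.

Join the centre of each level-$j$ dyadic subcube of $I_r$ to the centre of its parent. There is an integer $j_0$, with $2^{nj_0}\le Cr^{-n(1-\nu)/\nu}$, such that the $2^{nj}$ increments of $Z$ at level $j$ have standard deviation at most $r2^{-\nu(j-j_0)}$.

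Choose $b$ with $b\sum_{i\in\mathbb Z}2^{-\nu|i|/2}=\frac12$. Require that $|Z(0)|\le r/2$ and that each level-$j$ increment be at most $br2^{-\nu|j-j_0|/2}$ in absolute value. These conditions imply $\sup_{I_r}|Z|\le r$.

Šidák's inequality [17] states that $P(\bigcap_i\{|G_i|\le a_i\})\ge\prod_iP(|G_i|\le a_i)$ for centred jointly Gaussian $G_i$. With $G$ standard normal, our conditions therefore have probability at least

$$cr\,\exp\Big(2^{nj_0}\sum_{i\in\mathbb Z}2^{ni}\log P\big(|G|\le b\,2^{\nu i-\nu|i|/2}\big)\Big).$$

The series converges, which proves the lower bound. ∎

*Proof of Corollary 2.* The cubes $S_j=3^{-j}R\,[1,2]^n$, $j\ge1$, are disjoint and shrink to the origin. On the event

$$\mathcal E_j=\Big\{\sup_{I_{2R}}|g|_\infty<R(1-2\cdot3^{-j})\Big\},$$

condition (R2) holds at the centre of $S_j$, with $U=I_R$. Apply Lemma 3 with target $S_j$ and average over $g$. This gives a policy $\pi_j$ and a number $v_j\in(0,1)$ such that

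$$P\big(\mathcal E_j\cap\{\operatorname{vol}W_j<v_j\}\big)<2^{-j},$$

where $W_j$ is the set of points whose orbit under $\pi_j$ stays in $S_j$ forever. By the Borel–Cantelli lemma, almost surely on $\mathcal G_R$ we have $\operatorname{vol}W_j\ge v_j$ for all large $j$.

Define the policy as follows. On $S_j$ it applies $\pi_j$ with probability $1-v_j$. In all other cases it *explores*, that is, it applies a uniform input from $I_R$.

Fix $(g,x_0)$ in the almost sure part of $\mathcal G_R$ just described, and let $\rho$ be as in the previous proof. The state stays in $I_{2R}$. An exploring step lands in $I_\rho$ with probability $(\rho/R)^n$, and is then uniform on $I_\rho$ independently of the past. The times of these landings form a delayed renewal process.

A landing in $W_j$ is followed by a mean wait of $1/v_j$ for the next exploring step. The mean gap between renewals is thus at least

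$$\sum_{j:\,S_j\subset I_\rho}\frac{\operatorname{vol}W_j}{v_j\operatorname{vol}I_\rho}=\infty .$$

By the renewal theorem [18, Ch. XIII], infinite mean gap implies that the probability of a renewal at time $t$ tends to zero. So does the probability of exploring at time $t$. Outside $\bigcup_{i\ge j}S_i$, the policy explores with probability bounded below. Hence the conditional probability that $x_t\in\bigcup_{i\ge j}S_i$ tends to one, for every $j$.

Dominated convergence gives $P(\mathcal G_R\cap\{x_t\in I_r\})\to P(\mathcal G_R)>1-\epsilon$ for every $r>0$. Take $r_t=2R$ initially, and then let $r_t$ decrease to zero slowly enough.

For $\nu<1$, Theorem 2(b) and dominated convergence show that the probabilities in the corollary have time average tending to zero. They cannot all exceed $1-\epsilon>0$. ∎
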